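\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof that Alternating Minimization Contracts\\ for Mixed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mixed linear regression, each linear measurement comes from one of two unknown vectors, and its source is hidden. Yi, Caramanis and Sanghavi proved that, near the solution, one step of alternating minimization on fresh Gaussian samples halves the error.

This paper gives a short, self-contained proof of their theorem, with the same dependence on every parameter and with explicit constants. The failure probability is bounded by one sum over the possible sets of ambiguous samples, and the binomial theorem evaluates that sum. The proof needs no conditional covariances, no counts of mislabeled samples and no matrix concentration theorem.
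\end{abstract}

\section{Introduction}

The noiseless \emph{mixed linear regression} problem asks for two distinct vectors $\beta_1^*,\beta_2^*\in\R^k$, given samples $(y_i,x_i)$, $i=1,\dots,N$, that satisfy
\[
y_i=\ip{x_i}{\beta_b^*}\qquad\text{for } i\in J_b^*,\quad b=1,2.
\]
The partition $J_1^*,J_2^*$ of the samples is not observed. Yi, Caramanis and Sanghavi \cite{YCS14} studied alternating minimization, the noiseless form of EM, for Gaussian $x_i$. Let $p$ be the smaller mixing proportion. Their main theorem says that if the current error is at most a small multiple of $p\|\beta_1^*-\beta_2^*\|$, then one iteration on $O(k/p)$ fresh samples halves it, except with probability $e^{-\Omega(k)}$.

The obstacle is that the algorithm selects its rows by looking at them, so the selected rows are not Gaussian. The proof in \cite{YCS14} works with their conditional law. It computes the extreme eigenvalues of the covariance of a Gaussian vector conditioned on a wedge. It then bounds the sizes of two random index sets, and applies sub-Gaussian matrix concentration to each, once from below and once from above.

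\medskip
\noindent{\bf Contribution of this paper:} The proof below removes all of those steps. Wrong labels can occur only in a set $B$ of ambiguous samples, and we sum over the possible values $S$ of $B$. For fixed $S$, the rows outside $S$ form an ordinary Gaussian matrix, and each row in $S$ contributes a small factor that can be computed exactly. The only fact about random matrices that we need is a crude lower tail for the least singular value of an ordinary Gaussian matrix. It is proved here from Markov's inequality.

\subsection{Related Work}

The closest work is \cite{YCS14}, which contains the shortest earlier proof of the full statement that we know of. The same authors treat $L$ components in \cite{YCS16}, with a batch size that includes a term of order $p^{-2}$. Ghosh and Ramchandran \cite{GR20} prove super-linear convergence while the error exceeds a threshold of order $\sqrt{(\log N)/N}$, and quote the theorem of \cite{YCS14} below that threshold. Chandrasekher, Pananjady and Thrampoulidis \cite{CPT21} obtain sharp rates in the symmetric case $\beta_2^*=-\beta_1^*$ from Gaussian comparison theorems. Shen and Sanghavi \cite{SS19} analyze a different algorithm, iterative trimming, through the extreme singular values of all row subsets.

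Several ingredients below are borrowed. The use of polar coordinates is from \cite{YCS14}, as is the observation that a mislabeled sample is nearly orthogonal to $\beta_1^*-\beta_2^*$. Bounding a least squares update by the residuals of wrongly labeled samples is familiar from phase retrieval and max-affine regression \cite{NJS13,GPGR19}; see also \cite{GR20}. Union bounds over deleted rows are standard for erasure-robust frames \cite{FM12,Wang14}. Lemma~\ref{lem:sv} is classical up to its constants \cite{DS01}, and its proof combines the usual volumetric net with the distance-to-a-span device of \cite{SST06,RV09}.

What this paper adds is the choice of $B$, for which membership is independent of the bound on the residual, and the weighted sum over $S$. That sum accounts at once for the correct rows that are lost and the wrong rows that are gained.

\subsection{Notation}

All norms are Euclidean. The matrix $X_J$ has rows $x_i^\top$, $i\in J$, and $y_J$ is the corresponding vector of responses. For a matrix $G$ with $k$ columns, $\sigma(G)=\min_{\|u\|=1}\|Gu\|$, which is $0$ if $G$ has fewer than $k$ rows. We write $\Delta=\beta_1^*-\beta_2^*$.

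\section{Algorithm}

One iteration maps estimates $(\beta_1,\beta_2)$ to $(\beta_1^+,\beta_2^+)$ in two steps.
\begin{enumerate}
\item \emph{Labeling.} Put each sample $i$ into the set $J_b$ for which $|y_i-\ip{x_i}{\beta_b}|$ is smallest.
\item \emph{Least squares.} For each $b$, let $\beta_b^+$ minimize $\|y_{J_b}-X_{J_b}\beta\|$ over $\beta\in\R^k$.
\end{enumerate}
Ties in either step may be broken arbitrarily. The errors before and after the iteration are
\[
\err=\max_b\|\beta_b-\beta_b^*\|,\qquad \err^+=\max_b\|\beta_b^+-\beta_b^*\|.
\]
The resampled algorithm of \cite{YCS14} uses a new batch for every iteration. Accordingly, $N$ denotes the size of one batch, and $(\beta_1,\beta_2)$ is fixed before that batch is drawn.

\section{Main Results}

Throughout, the $x_i$ are independent $\mathcal N(0,I_k)$ vectors, and $p=\min_b p_b>0$. The proportions $p_b$ may be read in either of two ways. The labels may be fixed, with $|J_b^*|=p_bN$. Or they may be i.i.d.\ with probabilities $p_b$, independently of the $x_i$. Nothing is assumed about the norms of the $\beta_b^*$.

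\begin{theorem}\label{thm:main}
Fix $(\beta_1,\beta_2)$ and suppose that
\[
\err\le 10^{-4}\,p\,\|\beta_1^*-\beta_2^*\|\qquad\text{and}\qquad N\ge 2000\,k/p .
\]
Then, with probability at least $1-2e^{-pN/1000}>1-e^{-k}$,
\[
\err^+\le \tfrac12\,\err .
\]
\end{theorem}

This is Theorem 1 of \cite{YCS14}, with $\widetilde c=10^{-4}$, $c_1=2000$ and $c_2=1$. Applied to $t$ successive batches, it reduces the error by a factor $2^t$ with probability at least $1-te^{-k}$. The spectral initialization in \cite{YCS14} is a separate result, which is neither used nor reproved here.

The proof has two by-products, neither of which is needed for the theorem. The first is the exact recovery step of \cite[Proposition 4]{YCS14}; see also \cite{YCS16}.

\begin{proposition}[Exact recovery]\label{prop:exact}
Fix $(\beta_1,\beta_2)$ and labels with $|J_1^*|,|J_2^*|\ge k$. Then $\err^+=0$ with probability at least $1-2N\,\err/\|\Delta\|$.
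\end{proposition}

The second says that the same hypotheses suffice for any number of components.

\begin{proposition}[Many components]\label{prop:many}
Let there be $L$ components, with minimum pairwise distance $D>0$, and fix the $L$ estimates. If $\err\le10^{-4}pD$ and $N\ge2000k/p$, then $\err^+\le\frac12\err$ with probability at least $1-Le^{-pN/2000}$.
\end{proposition}

For comparison, \cite[Theorem 2]{YCS16} asks for an error of order at most $\min\{p,L^{-2}\}D$ and a batch of order at least $Lk/p$.

\section{Proofs}

This section proves the theorem. The appendix proves the one lemma that it uses, and then the two propositions.

\subsection{Proof of Theorem \ref{thm:main}}

The lemma concerns an ordinary Gaussian matrix and makes no reference to the mixture.

\begin{lemma}\label{lem:sv}
If $G$ is an $m\times k$ matrix with independent $\mathcal N(0,1)$ entries, then for all $m\ge0$ and $s\ge0$,
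\[
\PP\big[\sigma(G)^2\le s\big]\le \exp(4s+2k-m/2).
\]
\end{lemma}

Write $\eps=\err$ and $q=2\eps/\|\Delta\|<1$. Condition on the true labels, fix $b\in\{1,2\}$, and let $n=|J_b^*|$.

\medskip
\noindent{\bf Ambiguous samples.}
Fix a three-dimensional subspace containing $\Delta$, $\beta_1-\beta_1^*$ and $\beta_2-\beta_2^*$, and let $r_i$ be the length of the projection of $x_i$ onto it. (If $k<3$, then for this definition only, pad the three vectors with zeros and each $x_i$ with independent $\mathcal N(0,1)$ coordinates.) Set
\[
B=\{\,i:\ |\ip{x_i}{\Delta}|\le 2\eps r_i\,\}.
\]
The absolute residual of sample $i$ is at most $\eps r_i$ under the estimate of its own component, and at least $|\ip{x_i}{\Delta}|-\eps r_i$ under the other estimate. Hence \emph{every sample outside $B$ is labeled correctly}.

The direction of the projection is uniform on the two-dimensional sphere and independent of $r_i$. By Archimedes' theorem, its coordinate along $\Delta/\|\Delta\|$ is uniform on $[-1,1]$. So the event $i\in B$ has probability $q$ and is independent of $r_i^2\sim\chi_3^2$, which gives
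\begin{equation}\label{eq:weight}
\E\big[\one\{i\in B\}\,e^{r_i^2/4}\big]=2^{3/2}q .
\end{equation}

\medskip
\noindent{\bf Bounding the error.}
The $i$th entry of $y_{J_b}-X_{J_b}\beta_b^*$ is zero unless sample $i$ is mislabeled. In that case $i\in B$, and the entry has absolute value $|\ip{x_i}{\Delta}|\le2\eps r_i$. The orthogonal projection of this vector onto the range of $X_{J_b}$ is $X_{J_b}(\beta_b^+-\beta_b^*)$. Since $J_b\supseteq J_b^*\setminus B$,
\begin{equation}\label{eq:ls}
\sigma(X_{J_b^*\setminus B})^2\,\|\beta_b^+-\beta_b^*\|^2
\ \le\ \|X_{J_b}(\beta_b^+-\beta_b^*)\|^2
\ \le\ 4\eps^2\sum_{i\in B}r_i^2 .
\end{equation}
So if $\|\beta_b^+-\beta_b^*\|>\eps/2$, then the event
\[
F_S=\Big\{\,S\subseteq B\ \text{ and }\ \sigma(X_{J_b^*\setminus S})^2\le16\sum_{i\in S}r_i^2\,\Big\}
\]
occurs for some $S\subseteq\{1,\dots,N\}$, namely $S=B$.

\medskip
\noindent{\bf Summing over $S$.}
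Fix $S$ and condition on the samples in $S$. This determines both $\sum_{i\in S}r_i^2$ and whether $S\subseteq B$. The matrix $X_{J_b^*\setminus S}$ is still standard Gaussian, and it has at least $n-|S|$ rows. A probability is at most its own $256$th root, so Lemma~\ref{lem:sv}, independence and \eqref{eq:weight} give
\begin{align*}
\PP[F_S]
&\le \E\Big[\one\{S\subseteq B\}\,
\exp\Big(\frac1{256}\Big(64\sum_{i\in S}r_i^2+2k-\frac{n-|S|}2\Big)\Big)\Big]\\
&= e^{k/128-n/512}\,\big(2^{3/2}e^{1/512}q\big)^{|S|}
\ \le\ e^{k/128-n/512}\,(3q)^{|S|}.
\end{align*}
Since $\sum_S(3q)^{|S|}=(1+3q)^N\le e^{3qN}$, we conclude that
\begin{equation}\label{eq:tail}
\PP\big[\|\beta_b^+-\beta_b^*\|>\eps/2\big]\le\exp\Big(3qN+\frac{k}{128}-\frac{n}{512}\Big).
\end{equation}

It remains to insert the hypotheses. In both label models, $\E e^{-n/512}\le e^{-pN/513}$. For fixed labels this holds because $n\ge pN$. For i.i.d.\ labels the expectation is $(1-p_b(1-e^{-1/512}))^N$, and $1-e^{-1/512}\ge1/513$. Averaged over the labels, the right side of \eqref{eq:tail} is therefore at most
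\[
\exp\Big(pN\Big(\frac{6}{10^4}+\frac1{256000}-\frac1{513}\Big)\Big)\le e^{-pN/1000}\le e^{-2k}.
\]
A union bound over $b=1,2$ finishes the proof, as $2e^{-2k}<e^{-k}$. \qed

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:sv}}

If $m<k$ the bound exceeds $1$, so let $m\ge k$. Take a maximal set $V$ of unit vectors in $\R^k$ with pairwise distances greater than $1$. The balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so $|V|\le3^k$.

For $v\in V$, let $d_v=\min_{w\perp v}\|G(v+w)\|$. This is the distance from the standard Gaussian vector $Gv$ to the subspace $G(v^\perp)$, which is independent of $Gv$ and almost surely has dimension $k-1$. Hence $d_v^2\sim\chi^2_{m-k+1}$ and $\E e^{-d_v^2}=3^{-(m-k+1)/2}$.

Suppose that $\|Gu\|^2\le s$ for a unit vector $u$. By maximality, some $v\in V$ has $\|u-v\|\le1$, that is, $\ip uv\ge1/2$. Since $u/\ip uv\in v+v^\perp$, we get $d_v^2\le4s$. A union bound and Markov's inequality now give
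\[
\PP[\sigma(G)^2\le s]\le 3^k\,e^{4s}\,3^{-(m-k+1)/2}\le e^{4s+2k-m/2},
\]
where the last step uses $3^{3/2}<e^2$ and $3>e$. \qed

\subsection{Proof of Proposition \ref{prop:exact}}

We may assume $q<1$, since the claim is otherwise vacuous. The set $B$ is empty with probability at least $1-qN$, and then the right side of \eqref{eq:ls} is zero. Since $|J_b^*|\ge k$, we have $\sigma(X_{J_b^*})>0$ almost surely. Hence $\beta_b^+=\beta_b^*$ for both $b$. \qed

\subsection{Proof of Proposition \ref{prop:many}}

Condition on the labels, fix $b$, and put $n=|J_b^*|$, $\eps=\err$ and $q=2\eps/D$. For each $a\ne b$, define lengths $r_{i,a}$ and an ambiguous set $B_a$ for the pair of components $(a,b)$, as in the proof of Theorem~\ref{thm:main}. Let
\[
B=\bigcup_{a\ne b}\big(B_a\cap(J_a^*\cup J_b^*)\big),\qquad
r_i=\begin{cases}r_{i,a},& i\in J_a^*,\ a\ne b,\\ 0,& i\in J_b^*.\end{cases}
\]
A sample in $J_b^*\setminus B$ strictly prefers $\beta_b$ to every other estimate, so it lies in $J_b$. For $a\ne b$, a sample in $J_a^*\setminus B$ strictly prefers $\beta_a$ to $\beta_b$, so it does not lie in $J_b$. Thus \eqref{eq:ls} still holds.

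The expectation in \eqref{eq:weight} is now at most $2^{3/2}q$ for $i\notin J_b^*$, and at most $Lq$ for $i\in J_b^*$. Summing over $S$ therefore gives \eqref{eq:tail} with $3q(N+Ln)$ in place of $3qN$. As $pL\le1$, we have $3qL\le6\cdot10^{-4}$, so the exponent is at most
\[
6\cdot10^{-4}\,pN+\frac k{128}-\frac n{799}.
\]
As before, $\E e^{-n/799}\le e^{-pN/800}$ in both label models. The failure probability for component $b$ is thus at most $e^{-pN/2000}$, and a union bound over $b$ completes the proof. \qed

\end{document}
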